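\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ball}{\mathcal{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Optimal Backward Error of Unpivoted $QR$ Factorization\\ in an Oblique Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We ask how close floating point factors can come to being the exact $QR$ factors of a matrix $Z$ in the inner product of a positive definite matrix $A$, when both $A$ and $Z$ may be perturbed. Fix the number $n\ge2$ of columns, keep them in their given order, and let there be at least $2n$ rows. We prove that, in the worst case, the smallest possible backward error has exact order $u^{(2n-1)/(3n-2)}$ as the unit roundoff $u$ tends to zero. Hence no algorithm that returns $Q$ in working precision is backward stable, whatever precision it uses internally. The lower bound comes from an explicit example. The upper bound is an existence result, obtained by rounding the factors to lattices. We also show that PRE-CHOLQR with a diagonal shift has backward error $\Oh(mn\,u^{2/3})$ in ordinary arithmetic, regardless of conditioning. No exponent larger than $2/3$ is valid for all $n$.

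\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times m}$ be symmetric positive definite and let $Z\in\R^{m\times n}$ have full column rank. The oblique $QR$ factorization is $Z=QR$, with $Q^TAQ=I$ and $R$ upper triangular. The columns of $Z$ are never permuted in this paper. Both $A$ and $Z$ are data of the problem. We therefore define the \emph{backward error} $\eta$ of a pair $\tilde Q,\tilde R$, with $\tilde R$ upper triangular, as the infimum of
\[
\max\{\|\Delta A\|/\|A\|,\ \|\Delta Z\|/\|Z\|\}
\]
over all perturbations such that $A+\Delta A$ is symmetric positive definite and
\begin{equation}\label{eq:be}
Z+\Delta Z=\tilde Q\tilde R,\qquad \tilde Q^T(A+\Delta A)\tilde Q=I .
\end{equation}
Here $\|\cdot\|$ is the 2-norm. The two usual measures of error then satisfy
\begin{equation}\label{eq:usual}
\|Z-\tilde Q\tilde R\|\le\eta\|Z\|,\qquad
\|\tilde Q^TA\tilde Q-I\|\le\eta\|A\|\|\tilde Q\|^2 .
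\end{equation}

For $A=I$, Householder $QR$ achieves $\eta=\Oh(u)$. The results of Lowery and Langou \cite{LL} suggest that the same might be possible for every $A$. For their algorithm PRE-CHOLQR they prove, to first order, the second inequality in \eqref{eq:usual} with $\Oh(u)$ in place of $\eta$. Their normwise bound on the residual allows an extra factor $\kappa(A)^{1/2}$. In their experiments, however, the relative residual stays near $10^{-15}$ while $\kappa(A)$ grows to $10^{15}$. Can some algorithm guarantee $\eta=\Oh(u)$? If not, what is the best guarantee? The following theorem answers both questions.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\theta_n=(2n-1)/(3n-2)$. There are positive constants $c_n,C_n,u_n$, depending only on $n$, such that the following hold in binary floating point with unbounded exponent range and unit roundoff $u\le u_n$.
\begin{enumerate}
\item[(a)] For every $m\ge2n$ there are floating point $A$ and $Z$, with $\kappa(Z)\le C_n$ and $\kappa(A)\le C_nu^{-(2n-2)/(3n-2)}$, such that every floating point $\tilde Q$ and every real upper triangular $\tilde R$ have
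\[
\eta\ge c_nu^{\theta_n}.
\]
\item[(b)] For every $m\ge n$ and all $A$ and $Z$, there are a floating point $\tilde Q$ and a floating point upper triangular $\tilde R$ with
\[
\eta\le C_nu^{\theta_n}.
\]
\end{enumerate}
\end{theorem}

The exponents are $3/4,\,5/7,\,7/10,\dots$, and they decrease to $2/3$. The obstruction is that the columns of $Q$ can be long and nearly parallel. An integer combination of them is then short, yet it is confined to the coarse grid on which the long columns are stored. Perturbing $A$ can destroy such a relation, but the relation can survive through order $n-2$ in the dominant perturbation. This is how $n$ enters the exponent. Part (b) says that nothing worse can happen.

Earlier work analyzes particular algorithms. Rozlo\v{z}n\'{\i}k et al.\ \cite{RTSK} treat the Gram-Schmidt methods and a method based on the eigenvalue decomposition of $A$. After \cite{LL}, bounds in an oblique inner product were given for CholeskyQR2 \cite{YNYF}, for a cheaper form of modified Gram-Schmidt \cite{IY}, and for shifted CholeskyQR \cite{FKNYY}. Shao \cite{Shao} developed a Householder method and analyzed its orthogonality, but studied its residual only experimentally. He and Shao \cite{HS} give a two-stage version. These analyses treat the two errors in \eqref{eq:usual} separately, and their bounds involve condition numbers or norms of the computed factors. A residual bound of order $u\kappa(A)^{1/2}$, for example, gives only $u^{1/2}$ uniformly over the range $u\kappa(A)<1$. We know of no earlier determination of the best backward error.

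Section~\ref{sec:shift} analyzes a shifted form of PRE-CHOLQR, which reaches the limiting exponent $2/3$. Shifting the Gram matrix is taken from \cite{FKNYY}, where a shift of order $u$ prevents breakdown. Balancing a deliberate perturbation against growth goes back at least to Stewart \cite{Stewart}. Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(a). Section~\ref{sec:lattice} reduces part (b) to an estimate for volumes of sublattices, by means of a theorem of Kleinbock and Margulis \cite{KM}. Sections~\ref{sec:Q} and~\ref{sec:R} prove that estimate. Choosing floating point numbers through a closest vector problem is an idea used by Brisebarre and Chevillard \cite{BC} for polynomial coefficients. Gribonval, Mary and Riccietti \cite{GMR} use the freedom in a rank-one factorization to improve on entrywise rounding.

\paragraph{Notation.}
The unit roundoff $u$ is a negative power of two, and the floating point numbers are $\F=\{k2^j: k,j\in\Z,\ |k|\le1/u\}$. If $b$ is a power of two, then
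\begin{align}
&\text{every integer multiple of $ub$ in $[-b,b]$ belongs to $\F$,}\label{eq:F1}\\
&\text{every $x\in\F$ with $|x|\ge b$ is an integer multiple of $ub$.}\label{eq:F2}
\end{align}
The letter $c$ denotes an absolute constant, not always the same one. From Section~\ref{sec:lower} on, the constants implied by $\Oh$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$, and $u$ is small enough in terms of $n$. We put
\begin{equation}\label{eq:scales}
N=u^{-1/(6n-4)},\qquad \beta=u^{\theta_n}=N^{-(4n-2)},\qquad
\lambda=u/\beta=N^{-(2n-2)}=N\beta^{1/2}.
\end{equation}
The coordinate vectors are $e_i$, and $e=\sum_ie_i$. The Cholesky factor $\chol(G)$ is upper triangular with positive diagonal. For a matrix $X$ with $r$ columns, $\vol(X)=\det(X^TX)^{1/2}$. This is the Euclidean norm of the vector of its $r\times r$ minors.

\section{Stability Analysis of Shifted PRE-CHOLQR}\label{sec:shift}

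We first record how an error in the basis is moved into the inner product. Suppose that $Y$ has orthonormal columns, that $A_1$ is symmetric positive definite, and that the square matrix $U$ satisfies
\begin{equation}\label{eq:transfer}
U^TU=Y^TA_1Y,\qquad \tilde QU=Y+\Delta Y,\qquad \|\Delta Y\|\le1/2 .
\end{equation}
Let $F=I+\Delta Y\,Y^T$. Then $\tilde Q=FYU^{-1}$ and $\|F^{-1}-I\|\le2\|\Delta Y\|\le1$. Taking $\hat A=F^{-T}A_1F^{-1}$ proves the following lemma.

\begin{lemma}\label{lem:transfer}
Under \eqref{eq:transfer} there is a symmetric positive definite $\hat A$ with $\tilde Q^T\hat A\tilde Q=I$ and $\|\hat A-A_1\|\le6\|\Delta Y\|\|A_1\|$.
\end{lemma}

Algorithm~\ref{alg:shift} differs from PRE-CHOLQR \cite{LL} only by the shift $\sigma$.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$Z\in\F^{m\times n}$, symmetric positive definite $A\in\F^{m\times m}$, shift $\sigma>0$}
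\Output{$Q\in\F^{m\times n}$, $R\in\F^{n\times n}$}
$[Y,S]=\mathrm{qr}(Z)$, by Householder reflections\;
$G=Y^T(AY)+\sigma I$\;
$U=\chol(G)$\;
$Q=Y/U$\;
$R=US$\;
\caption{Shifted PRE-CHOLQR}\label{alg:shift}
\end{algorithm}

Let $\gamma=(mn)^{3/2}u$ be smaller than a suitable absolute constant, and let $\sigma$ be within a factor two of $\gamma^{2/3}\|A\|$. By the standard results for the kernels \cite[Chapters 3, 8, 10, 19]{Higham}, there are a matrix $Y$ with exactly orthonormal columns and a symmetric $E$ such that
\begin{align}
Z+\Delta Z_1&=Y\tilde S, & \|\Delta Z_1\|&\le c\gamma\|Z\|,\label{eq:k1}\\
\tilde U^T\tilde U&=Y^TAY+\sigma I+E, & \|E\|&\le c\gamma\|A\|,\label{eq:k2}\\
\tilde Q\tilde U&=Y+\Delta Y, & \|\Delta Y\|&\le c\gamma(1+\|\tilde Q\|\|\tilde U\|),\label{eq:k3}\\
\tilde R&=\tilde U\tilde S+\Delta R, & \|\Delta R\|&\le c\gamma\|\tilde U\|\|\tilde S\|.\label{eq:k4}
\end{align}
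The computed Euclidean basis is within $c\gamma$ of $Y$, and this difference is included in $E$ and $\Delta Y$. The computed Gram matrix $\tilde G$ has smallest eigenvalue at least $\sigma/2$. Thus $n^{3/2}u\kappa(\tilde G)\le c\gamma^{1/3}$, and its Cholesky factorization does not break down.

By \eqref{eq:k2}, $\kappa(\tilde U)\le c\gamma^{-1/3}$. Multiplying \eqref{eq:k3} by $\tilde U^{-1}$ gives
\[
\|\tilde Q\|\|\tilde U\|\le c\gamma^{-1/3}+c\gamma^{2/3}\|\tilde Q\|\|\tilde U\| .
\]
Hence $\|\tilde Q\|\|\tilde U\|\le c\gamma^{-1/3}$ and $\|\Delta Y\|\le c\gamma^{2/3}$. From \eqref{eq:k1}, \eqref{eq:k3} and \eqref{eq:k4},
\[
\|\tilde Q\tilde R-Z\|=\|\Delta Z_1+\Delta Y\tilde S+\tilde Q\Delta R\|\le c\gamma^{2/3}\|Z\| .
\]
The matrix $A_1=A+\sigma I+YEY^T$ is positive definite and $Y^TA_1Y=\tilde U^T\tilde U$. Lemma~\ref{lem:transfer} supplies a $\Delta A$ of norm at most $c\gamma^{2/3}\|A\|$. We have proved the following.

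\begin{theorem}\label{thm:shift}
Suppose that $mn\,u^{2/3}$ is below a suitable absolute constant and that $\sigma$ is within a factor two of $mn\,u^{2/3}\|A\|$. Then Algorithm~\ref{alg:shift} does not break down, and its output has backward error
\[
\eta\le c\,mn\,u^{2/3},
\]
whatever the values of $\kappa(A)$ and $\kappa(Z)$.
\end{theorem}

The shift has a price. The loss of orthogonality with respect to the unperturbed $A$ is now controlled only by \eqref{eq:usual} with this $\eta$.

\section{A Lower Bound for Every Algorithm}\label{sec:lower}

We need the effect of a rank-one update on a Cholesky factor. For $\ell\in\R^n$ let $L_j=\ell_1^2+\dots+\ell_j^2$, with $L_0=0$. For $1+sL_n>0$ let $M(s)=\chol(I+s\ell\ell^T)$. Since $M(s)$ is triangular, the first $j$ entries of $\ell^TM(s)^{-1}$ have squared norm
\[
\ell_{1:j}^T(I+s\ell_{1:j}\ell_{1:j}^T)^{-1}\ell_{1:j}=\frac{L_j}{1+sL_j}.
\]
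We subtract consecutive values and fix the sign by continuity from $s=0$. This gives
\begin{equation}\label{eq:phi}
\ell^TM(s)^{-1}e_j=\ell_j\phi_j(s),\qquad
\phi_j(s)=\frac1{\sqrt{(1+sL_{j-1})(1+sL_j)}} .
\end{equation}

Let $\epsilon$ be the power of two in $[\lambda,2\lambda)$. Put $h=u/(2\epsilon)$, so that $h\asymp\beta$, and $\delta=\tau h$. Here $\tau\le1$ is a power of two, depending only on $n$, which is chosen below. The $\Oh$-constants that precede its choice do not depend on it. Define the $n\times n$ matrices
\[
B=[\,e,e_2,\dots,e_n\,],\qquad
R_0=\begin{bmatrix}\epsilon&-1\ \cdots\ -1\\0&I_{n-1}\end{bmatrix}.
\]
Then $B^{-1}$ is an integer matrix and
\begin{equation}\label{eq:R0}
R_0^{-1}=\epsilon^{-1}e_1e^T+(I-e_1e_1^T).
\end{equation}
With $A_0=(R_0B^{-1})^T(R_0B^{-1})$, the example is
\[
A=\begin{bmatrix}A_0+I&-I&0\\-I&I&0\\0&0&I_{m-2n}\end{bmatrix},\qquad
Z=\begin{bmatrix}B\\(1+\delta)B\\0\end{bmatrix}.
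\]
On a vector with blocks $v_1,v_2,v_3$, the quadratic form of $A$ is $\|R_0B^{-1}v_1\|^2+\|v_2-v_1\|^2+\|v_3\|^2$. So $A$ is positive definite, $\|A\|\asymp1$ and $\kappa(A)\asymp\epsilon^{-2}$. Also $\|Z\|\asymp1$ and $\kappa(Z)\asymp1$. The entries of $A$ are bounded integer multiples of $\epsilon^2$, and those of $Z$ are bounded integer multiples of $\delta$. Both $\epsilon^2/u$ and $\delta/u$ tend to infinity as $u\to0$, so these entries lie in $\F$.

Let $\tilde Q\in\F^{m\times n}$ and a real upper triangular $\tilde R$ satisfy \eqref{eq:be}. We may assume $\|\Delta A\|,\|\Delta Z\|\le\delta$, since otherwise there is nothing to prove. Then
\[
\tilde R^T\tilde R=(Z+\Delta Z)^T(A+\Delta A)(Z+\Delta Z)=R_0^TR_0+E,\qquad \|E\|=\Oh(\beta).
\]
Put $s=E_{11}/\epsilon^2$. By \eqref{eq:scales}, $s=\Oh(N^{-2})$ and $\beta/\epsilon=\Oh(\epsilon)$. So \eqref{eq:R0} gives
\[
(\tilde RR_0^{-1})^T(\tilde RR_0^{-1})=I+s\,ee^T+\Oh(\epsilon).
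\]
In particular $\tilde R$ is nonsingular. After changing signs of rows of $\tilde R$ and columns of $\tilde Q$, its diagonal is positive. The inverse Cholesky factor is a smooth function near $I$, so $R_0\tilde R^{-1}=M(s)^{-1}+\Oh(\epsilon)$, where $M(s)$ is formed with $\ell=e$. By \eqref{eq:phi} and \eqref{eq:R0},
\begin{equation}\label{eq:Rinv}
\tilde R^{-1}=\epsilon^{-1}e_1\phi(s)^T+\Oh(1),\qquad
\phi_j(s)=\bigl((1+(j-1)s)(1+js)\bigr)^{-1/2}.
\end{equation}

The coefficient of $s^k$ in $\phi_j(s)$ is a polynomial in $j$ of degree at most $k$. The integer vector with entries $x_j=(-1)^j\binom{n-1}{j-1}$ annihilates all polynomials of degree at most $n-2$. Therefore
\[
\phi(s)^Tx=\Oh(|s|^{n-1})=\Oh(N^{-(2n-2)})=\Oh(\epsilon).
\]
By \eqref{eq:Rinv}, the nonzero vector $v=\tilde R^{-1}x$ has norm $\Oh(1)$.

We now use the fact that $\tilde Q$ is a floating point matrix. Since $\tilde Q=(Z+\Delta Z)\tilde R^{-1}$, \eqref{eq:Rinv} shows that every entry in its first $2n$ rows is $\epsilon^{-1}(1+\Oh(N^{-2}))$. These entries exceed $1/(2\epsilon)$, so by \eqref{eq:F2} they are integer multiples of $h$. With $\Pi=[\,-I_n,\ I_n,\ 0\,]$, the vector
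\[
\Pi\tilde Qx=\Pi(Z+\Delta Z)v=\delta Bv+\Pi\Delta Z\,v
\]
lies in $h\Z^n$ and has norm $\Oh(\tau h)$. Choose $\tau$ so that this norm is less than $h$. The vector must then be zero, which gives
\[
\sqrt2\,\|\Delta Z\|\ge\delta\,\sigma_{\min}(B)\gtrsim\beta .
\]
This proves the next theorem, and with it Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:lower}
For the matrices $A$ and $Z$ above, every $\tilde Q\in\F^{m\times n}$ and every real upper triangular $\tilde R$ have backward error $\eta\gtrsim u^{\theta_n}\asymp u\kappa(A)^{1/2}$.
\end{theorem}

\section{Factorization based on Lattice Rounding}\label{sec:lattice}

The upper bound keeps the structure $Q=YU^{-1}$, $R=US$ of PRE-CHOLQR. There are two changes. The shift is replaced by a more general perturbation, and entrywise rounding is replaced by rounding to a lattice. All intermediate quantities are exact.

Scaling $A$ by a power of four scales the factors by powers of two, so we assume $1/8<\|A\|\le1/2$. Let $Z=YS$ be a Euclidean $QR$ factorization. Let $\Ball_\rho$ be the open ball of radius $\rho$ about $0$ in the space of real symmetric $n\times n$ matrices with the Frobenius norm, and let $\Ball=\Ball_1$. With $\omega=6\cdot3^n$, define
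\[
G(W)=Y^TAY+\beta(\omega I+W),\qquad U(W)=\chol(G(W)),\qquad K(W)=U(W)^{-1}.
\]
For $W\in\Ball_{3^n}$ the eigenvalues of $G(W)$ lie in $[\beta,1]$. Hence the leading $k\times k$ block $U_k$ of $U$ satisfies
\begin{equation}\label{eq:Unorm}
\|U_k(W)\|\le1,\qquad \|U_k(W)^{-1}\|\le\beta^{-1/2},\qquad k=1,\dots,n .
\end{equation}

Let $d_j$ be the least power of two that is at least $\sup_{\Ball}\|K(W)e_j\|$. Let $d_{ki}$ be the least power of two that is at least $\sup_{\Ball}\|U_k(W)^Te_i\|$. Then $d_j<2\beta^{-1/2}$ and $d_{ki}\le1$. Put $D_0=\diag(d_1,\dots,d_n)$, $D_k=\diag(d_{k1},\dots,d_{kk})$ and
\[
H_0(W)=K(W)D_0^{-1},\qquad H_k(W)=U_k(W)^TD_k^{-1}\quad(k=1,\dots,n).
\]
The norm of each column of each $H_k$ has supremum over $\Ball$ in $(1/2,1]$. Our aim is to find $W\in\Ball$ such that
\begin{equation}\label{eq:aim}
\|H_k(W)x\|\gtrsim\lambda\quad\text{for all nonzero integer vectors $x$ and } k=0,\dots,n .
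\end{equation}

\subsection{Rounding the factors}

Suppose that $W$ satisfies \eqref{eq:aim}. We use Banaszczyk's transference theorem \cite{Ban}: if $H\in\R^{k\times k}$ is nonsingular and $\|Hx\|\ge\mu$ for all nonzero $x\in\Z^k$, then every point of $\R^k$ is within $k/(2\mu)$ of $H^{-T}\Z^k$. In our case $H_0^{-T}=U^TD_0$ and $H_k^{-T}=U_k^{-1}D_k$.

Let $y^T$ be a nonzero row of $Y$, and let $b$ be the power of two in $[2\|y\|,4\|y\|)$. There is an $x\in\Z^n$ with
\[
ub\,U^TD_0x=y+\Delta y,\qquad \|\Delta y\|\lesssim ub/\lambda\lesssim\beta\|y\| .
\]
Take $(ubD_0x)^T$ as the corresponding row of $\tilde Q$. Its $j$-th entry is an integer multiple of $ubd_j$. This entry equals $(y+\Delta y)^TKe_j$, so its modulus is at most $bd_j$. By \eqref{eq:F1} it lies in $\F$. Zero rows of $Y$ give zero rows of $\tilde Q$. Thus $\tilde QU=Y+\Delta Y$ with $\|\Delta Y\|_F\lesssim\beta\|Y\|_F\lesssim\beta$.

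Next let $y\in\R^k$ hold the first $k$ entries of column $k$ of $S$, and define $b$ in the same way. There is an $x\in\Z^k$ with $ub\,U_k^{-1}D_kx=y+\Delta y$ and $\|\Delta y\|\lesssim\beta\|y\|$. Take $ubD_kx=U_k(y+\Delta y)$, padded with zeros, as column $k$ of $\tilde R$. Its $i$-th entry is an integer multiple of $ubd_{ki}$ of modulus at most $bd_{ki}$, so it lies in $\F$. Thus $\tilde R=U(S+\Delta S)$ is upper triangular and $\|\Delta S\|\lesssim\beta\|Z\|$.

The factor $U$ cancels in the product:
\[
\tilde Q\tilde R=(Y+\Delta Y)(S+\Delta S)=Z+\Delta Z,\qquad\|\Delta Z\|\lesssim\beta\|Z\| .
\]
Lemma~\ref{lem:transfer}, with $A_1=A+\beta(\omega I+YWY^T)$, gives $\|\Delta A\|\lesssim\beta\|A\|$.

\begin{lemma}\label{lem:round}
If some $W\in\Ball$ satisfies \eqref{eq:aim}, then there are floating point factors with $\eta\lesssim\beta$.
\end{lemma}

\subsection{Dependence on the perturbation}

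Following \cite{KM}, a continuous function $f$ is \emph{$(C,\alpha)$-good} on a set if, for every open ball $\Omega$ in that set and every $t>0$, the inequality $|f|<t\sup_\Omega|f|$ holds on at most a fraction $Ct^\alpha$ of $\Omega$. We say \emph{good} when $C$ and $\alpha>0$ depend only on $n$. Real univariate polynomials of bounded degree are good, and so is the maximum of the moduli of good functions \cite[Lemma 3.1, Proposition 3.2]{KM}. A function whose modulus is comparable to that of a good function is also good.

Let $f$ be a real linear combination of minors of $U(W)$ and $K(W)$. We show that $f$ behaves like a polynomial of bounded degree, uniformly in $A$ and $Z$. The argument is that of Friedland and Yomdin \cite[Theorem 3.2]{FY}.

Restrict $f$ to a line $W_0+sW_1$, with $W_0\in\Ball_{3^n}$ and $\|W_1\|_F=1$, on which it does not vanish identically. For complex $s$ with $|s|<4\cdot3^n$, the Hermitian part of $G(W_0+sW_1)$ is positive definite. So its leading principal minors $p_1(s),\dots,p_n(s)$ have no zeros in this disc. With $p_0=1$, every entry of $U$ and $K$ is a polynomial of degree at most $n$ divided by some $\sqrt{p_{i-1}}\sqrt{p_i}$. Hence $f$ is holomorphic in the disc. Multiplying over all choices of signs of the $n$ square roots, and clearing denominators, gives a nonzero polynomial $\Phi$ of degree $\Oh(1)$ with $\Phi(s,f(s))=0$.

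A nonconstant holomorphic function satisfying such an equation takes each value $a$ only $\Oh(1)$ times, counted with multiplicity. Indeed, we may take $\Phi$ irreducible. Then $\Phi(s,a)$ is a nonzero polynomial, and it is a holomorphic multiple of $f(s)-a$.

Let $P$ be a real polynomial whose zeros are those of $f$ in the disc. It has degree $\Oh(1)$, so $f/P$ also satisfies an equation of degree $\Oh(1)$. Hayman's theorem \cite[Theorem 5.1]{Hayman} implies that a holomorphic $g$ in the unit disc, which has no zeros and takes each value at most $p$ times, satisfies $3^{-2p}\le|g(z)/g(0)|\le3^{2p}$ for $|z|\le1/2$. Either $f/P$ is constant or this applies to it. After scaling $P$,
\begin{equation}\label{eq:compare}
|f|\asymp|P|\qquad\text{for complex } |s|\le2\cdot3^n .
\end{equation}

Thus $f$ is good on every segment in $\Ball_{3^n}$. Given a ball $\Omega\subset\Ball_{3^n}$, integrate in polar coordinates about a point of $\Omega$ where $|f|\ge\frac12\sup_\Omega|f|$. This shows that $f$ is good on $\Ball_{3^n}$. All norms on polynomials of bounded degree are equivalent, so \eqref{eq:compare} on lines through $0$ gives $\sup_{\Ball_2}|f|\lesssim\sup_{\Ball}|f|$. On a line through $W_0\in\Ball$, the real segment $|s|\le1$ lies in $\Ball_2$. Hence \eqref{eq:compare} bounds $f$ on the complex disc $|s|\le1$, and Cauchy's inequality bounds its derivative at $W_0$.

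\begin{lemma}\label{lem:good}
Every real linear combination $f$ of minors of $U(W)$ and $K(W)$ is good on $\Ball_{3^n}$, and
\[
\sup_{\Ball_2}|f|+\sup_{\Ball}\|\nabla f\|\lesssim\sup_{\Ball}|f| .
\]
\end{lemma}

By the Cauchy--Binet formula, the lemma applies to the minors of $H_k(W)X$ for any constant matrix $X$. In particular $\vol(H_k(W)X)$ is good.

\subsection{Choice of the perturbation}

We use the following theorem, written in our notation.

\begin{theorem}[{\cite[Theorem 5.2]{KM}}]\label{thm:KM}
Let $H:\Ball_{3^k}\to GL_k(\R)$ be continuous and let $0<\rho\le1/k$. Suppose that, for every integer matrix $X$ of full column rank, the largest modulus of a maximal minor of $H(W)X$ is $(C,\alpha)$-good on $\Ball_{3^k}$ and has supremum at least $\rho$ on $\Ball$. Then, for $0<t\le\rho$, the lattice $H(W)\Z^k$ contains a nonzero vector of maximum norm less than $t$ for at most a fraction $C'(t/\rho)^\alpha$ of the $W\in\Ball$. The constant $C'$ depends only on $C$, $k$ and the dimension of $\Ball$.
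\end{theorem}

In the next two sections we prove that, for $k=0,\dots,n$ and every integer matrix $X$ with $r\ge1$ independent columns,
\begin{equation}\label{eq:volume}
\sup_{W\in\Ball}\vol(H_k(W)X)\gtrsim\lambda^r .
\end{equation}
Given \eqref{eq:volume}, Theorem~\ref{thm:KM} applies to each $H_k/\lambda$ with $\rho\asymp1$. Choose $t\asymp1$ so small that the $n+1$ exceptional sets together cover less than half of $\Ball$. Any other $W\in\Ball$ satisfies \eqref{eq:aim}. By Lemma~\ref{lem:round}, Theorem~\ref{thm:main}(b) therefore follows from \eqref{eq:volume}.

Both sections use two observations. First, the volume and the column norms are good. So, for given $k$ and $X$, there is a point $W_0\in\Ball$ with
\begin{equation}\label{eq:typical}
\vol(H_k(W_0)X)\gtrsim\sup_{\Ball}\vol(H_k(W)X),\qquad
\|H_k(W_0)e_i\|\gtrsim1\quad\text{for all } i .
\end{equation}
Second, let $V$ be an integer matrix with $r$ independent columns, and let $\Gamma$ be an integer matrix with $r-1$ rows such that $\Gamma V$ has rank $r-1$. (It is empty if $r=1$.) Define the \emph{cofactor vector} $x$ by
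\begin{equation}\label{eq:cofactor}
a^Tx=\det\left(\begin{bmatrix}\Gamma\\a^T\end{bmatrix}V\right)\qquad\text{for all } a .
\end{equation}
Then $x$ is a nonzero integer vector, and $a^Tx=0$ exactly when $a^TV$ lies in the row space of $\Gamma V$.

\section{Analysis of the Lattice for $Q$}\label{sec:Q}

We prove \eqref{eq:volume} for $k=0$. Multiplying $H_0X$ on the left by $r$ rows of norm at most one gives a determinant of modulus at most $\vol(H_0X)$. The rows of $U$ have norm at most one, and $UH_0X=D_0^{-1}X$.

Call an index $j$ \emph{short} if $d_j<1/\lambda$. If the rows of $X$ with short indices have rank $r$, then $r$ of them form a nonzero integer minor, and $\vol(H_0X)\ge\lambda^r$. Otherwise, choose a set $J$ of $r-1$ independent rows of $X$ whose span contains all the short rows. Let $x$ be the cofactor vector for $V=X$ and the rows $e_j^T$, $j\in J$. It has at most $n-r+1$ nonzero entries, and none of them has a short index. For every unit vector $w$ and every $W\in\Ball_2$,
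\begin{equation}\label{eq:reduce}
\vol(H_0(W)X)\ge|w^TH_0(W)x|\prod_{j\in J}d_j^{-1}\gtrsim\beta^{(r-1)/2}\,|w^TH_0(W)x| .
\end{equation}

Take $W_0$ as in \eqref{eq:typical}. Choose $w$ with $|w^TH_0(W_0)e_j|\gtrsim1$ for all $j$; a random unit vector has this property with positive probability. Put $\ell=\beta^{1/2}K(W_0)^Tw$, and define $L_j$, $M(s)$ and $\phi_j$ as in \eqref{eq:phi}. All $\ell_j$ are nonzero, $L_n\le1$, and
\begin{equation}\label{eq:gap}
|\ell_j|\gtrsim\beta^{1/2}d_j\ge\beta^{1/2}/\lambda=1/N\qquad\text{whenever } x_j\ne0 .
\end{equation}
We have $G(W_0+sww^T)=U(W_0)^T(I+s\ell\ell^T)U(W_0)$, so $K(W_0+sww^T)=K(W_0)M(s)^{-1}$. By \eqref{eq:phi}, for $0\le s\le1$,
\[
f(s):=w^TH_0(W_0+sww^T)x=\sum_j\xi_j\phi_j(s),\qquad \xi_j=x_j\,w^TH_0(W_0)e_j .
\]
Each nonzero $\xi_j$ has modulus $\gtrsim1$.

To limit the cancellation in this sum, let $\mu_j$ be the arcsine probability measure on $[L_{j-1},L_j]$. The formula $\frac1\pi\int_0^\pi(a+b\cos\vartheta)^{-1}d\vartheta=(a^2-b^2)^{-1/2}$, valid for $a>|b|$, gives
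\[
\phi_j(s)=\int\frac{d\mu_j(t)}{1+st}.
\]
The intervals are consecutive, and the nonzero $\xi_j$ change sign $q\le n-r$ times. So there are $\tau_1,\dots,\tau_q\in[0,1]$ such that, with $p(t)=\prod_i(\tau_i-t)$, all the measures $\xi_j\,p\,d\mu_j$ have the same sign. Partial fractions give
\[
\frac{d^q}{ds^q}\,\frac{\prod_i(1+s\tau_i)}{1+st}=\frac{q!\,p(t)}{(1+st)^{q+1}} .
\]
Let $F(s)=f(s)\prod_i(1+s\tau_i)$, and fix $j$ with $x_j\ne0$. For $0\le s\le1$,
\[
|F^{(q)}(s)|=q!\sum_i|\xi_i|\int\frac{|p(t)|\,d\mu_i(t)}{(1+st)^{q+1}}
\gtrsim\int|p|\,d\mu_j\gtrsim\ell_j^{2q}\gtrsim N^{-2(n-r)} .
\]
For the second inequality, rescale $[L_{j-1},L_j]$ to $[0,1]$. The leading coefficient of $p$ becomes $\pm\ell_j^{2q}$, and norms on polynomials of bounded degree are equivalent. The third inequality is \eqref{eq:gap}.

If $q\ge1$, the $q$-th difference of $F$ on $[0,1]$ with step $1/q$ equals $q^{-q}F^{(q)}(s)$ for some $s\in[0,1]$. Thus, for any $q\ge0$, we have $\max_{[0,1]}|f|\gtrsim N^{-2(n-r)}$. The points $W_0+sww^T$ lie in $\Ball_2$, so \eqref{eq:reduce} and \eqref{eq:scales} give
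\[
\sup_{\Ball_2}\vol(H_0(W)X)\gtrsim\beta^{(r-1)/2}N^{-2(n-r)}=\lambda^rN^{r-1}\ge\lambda^r .
\]
Lemma~\ref{lem:good} lets us replace $\Ball_2$ by $\Ball$.

\begin{theorem}\label{thm:Q}
Estimate \eqref{eq:volume} holds for $k=0$.
\end{theorem}

\section{Analysis of the Lattices for $R$}\label{sec:R}

Fix $1\le k\le n$ and an integer $k\times r$ matrix $X$ of rank $r$. The matrix $V=D_k^{-1}X$ also has integer entries. Put $P(W)=\beta^{-1/2}U_k(W)^T$. Take $W_0$ as in \eqref{eq:typical} and write $P=P(W_0)$. By \eqref{eq:Unorm} and \eqref{eq:typical},
\begin{equation}\label{eq:P}
\|P^{-1}\|\le1,\qquad \|PD_k^{-1}e_i\|\gtrsim\beta^{-1/2}=N^{2n-1}\quad\text{for all } i .
\end{equation}
Define $\nu$ by $\vol(PV)=\nu^r$, and note that $\nu\ge1$. Since $\vol(H_k(W_0)X)=(\beta^{1/2}\nu)^r$ and $\lambda=\beta^{1/2}N$, it suffices to show that $\nu\gtrsim N$.

All singular values of $PD_k^{-1}$ are at least one. If $r=k$, this gives $\nu^k\ge\|PD_k^{-1}\|\gtrsim N^{2n-1}$, which is enough. From now on $r<k$.

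\subsection{The derivative of the Cholesky factor}

For a symmetric $k\times k$ matrix $E$, let $\low(E)$ be its strictly lower triangular part plus half its diagonal. Move $W$ from $W_0$ in the direction $PEP^T$, padded with zeros. The leading block of $G(W)/\beta$ is $P(W)P(W)^T$, so $\dot PP^T+P\dot P^T=PEP^T$. Since $P^{-1}\dot P$ is lower triangular, we obtain the standard formula $\dot P=P\low(E)$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $PV$, and let $y\ne0$ lie in the range of $V$. Choose a basis $b_1=y/\|Py\|,b_2,\dots,b_r$ of that range such that the $Pb_i$ are orthonormal. The exterior product
\[
\Psi(W)=P(W)b_1\wedge\dots\wedge P(W)b_r
\]
is a constant multiple of the vector of maximal minors of $H_k(W)X$. It has norm one at $W_0$. By \eqref{eq:typical} its norm is $\Oh(1)$ on $\Ball$, so Lemma~\ref{lem:good} gives $\|\dot\Psi\|\lesssim\|PEP^T\|$. If $a$ is a unit vector in the range of $\Pi$, the inner product of $\dot\Psi$ with the unit vector $a\wedge Pb_2\wedge\dots\wedge Pb_r$ is $a^T\dot Pb_1$. Hence
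\begin{equation}\label{eq:almost}
\|\Pi P\low(E)y\|\lesssim\|PEP^T\|\,\|Py\| .
\end{equation}

By Minkowski's theorem there is a nonzero $y\in V\Z^r$ with $\|y\|\le\|Py\|\lesssim\nu$. Fix this $y$ and define a matrix $T$ by
\[
Tv=\low(yv^T+vy^T)\,y .
\]
Inequality \eqref{eq:almost} gives $\|\Pi PTv\|\lesssim\|Py\|^2\|Pv\|$, that is,
\begin{equation}\label{eq:T}
\|\Pi PTP^{-1}\|\lesssim\nu^2 .
\end{equation}

The matrix $T$ can be diagonalized explicitly. In this section let $L_i=y_1^2+\dots+y_i^2$, and let $\sigma_i=y_1v_1+\dots+y_iv_i$. Then
\[
(Tv)_i=L_iv_i+y_i\sigma_{i-1},\qquad y_i(Tv)_i=L_i\sigma_i-L_{i-1}\sigma_{i-1}.
\]
Define $g_i=(y_1,\dots,y_i,0,\dots,0)^T$ if $y_i\ne0$, and $g_i=e_i$ if $y_i=0$. The two identities show that $g_i^TT=L_ig_i^T$. The $g_i$ are integer vectors of norm $\Oh(\nu)$, and they form a basis. The dual basis $f_1,\dots,f_k$ consists of right eigenvectors. If $t$ is the last index with $y_t\ne0$, then $f_t=e_t/y_t$.

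\subsection{A bordered determinant}

Choose a maximal independent set among the rows $g_i^TV$ with $y_i=0$. These $g_i$ are orthogonal to $y$, which lies in the range of $V$, while $g_t^Ty\ne0$. So the set remains independent when $g_t^TV$ is added. Extend it to $r$ independent rows $g_i^TV$, indexed by $J\cup\{t\}$ with $t\notin J$. Let $\Gamma$ have the rows $g_i^T$, $i\in J$, and let $x$ be the cofactor vector \eqref{eq:cofactor}. Then
\begin{equation}\label{eq:x}
g_i^Tx=0\quad\text{if $i\in J$ or $y_i=0$},\qquad |g_t^Tx|\ge1 .
\end{equation}
Let $a=P^TPe_t/\|Pe_t\|$, so that $\|a^TP^{-1}\|=1$ and $a^Te_t=\|Pe_t\|$. We estimate the polynomial
\[
\chi(z)=\det\begin{bmatrix}zI-T&V\\ \Gamma&0\\ a^T&0\end{bmatrix}
\]
in two ways. The first is the invariance of a system matrix under state feedback, familiar from control theory.

Multiply the first block row by $P$ on the left, and the first block column by $P^{-1}$ on the right. Then add combinations of the last $r$ columns to the first $k$, so as to replace $PTP^{-1}$ by $\Pi PTP^{-1}$. The determinant is unchanged. Replacing $PV$ by an orthonormal basis of its range divides the modulus of the determinant by $\nu^r$. Each nonzero term of the resulting determinant contains $r$ entries of that basis, one entry from each of the last $r$ rows, and $k-r$ entries of $zI-\Pi PTP^{-1}$. The $r-1$ rows of $\Gamma P^{-1}$ have norm $\Oh(\nu)$. So \eqref{eq:T} gives
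\begin{equation}\label{eq:chiupper}
|\chi(z)|\lesssim\nu^r\nu^{r-1}\nu^{2(k-r)}=\nu^{2k-1}\qquad\text{for complex } |z|\le2\|y\|^2 .
\end{equation}

For the second estimate, take the Schur complement of $zI-T$. The rows of $\Gamma$ are left eigenvectors of $T$, so \eqref{eq:cofactor} yields
\[
\chi(z)=\pm\prod_{i\notin J}(z-L_i)\cdot a^T(zI-T)^{-1}x
=\pm\prod_{i\notin J}(z-L_i)\cdot\sum_j\frac{(g_j^Tx)(a^Tf_j)}{z-L_j}.
\]
By \eqref{eq:x}, only indices with $y_j\ne0$ contribute to the sum, and their $L_j$ are distinct. The sum therefore has a simple pole at $L_t$, with residue of modulus at least $\|Pe_t\|/|y_t|$.

There are $k-r$ indices outside $J\cup\{t\}$. Suppose that $q$ of them exceed $t$. These have $L_i=L_t$, and the others have $L_t-L_i\ge y_t^2$. In the expansion of $\chi$ about $L_t$, the coefficient of $(z-L_t)^q$ thus has modulus at least
\[
|y_t|^{2(k-r-q)-1}\|Pe_t\| .
\]
The circle $|z-L_t|=y_t^2$ lies in the disc $|z|\le2\|y\|^2$. Cauchy's inequality on this circle and \eqref{eq:chiupper} give
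\[
|y_t|^{2(k-r)-1}\|Pe_t\|\lesssim\nu^{2k-1}.
\]
Finally, $y\in D_k^{-1}\Z^k$, so $|y_t|\ge1/d_{kt}\ge1$. Since $k>r$, the left side is at least $\|PD_k^{-1}e_t\|$. By \eqref{eq:P}, $N^{2n-1}\lesssim\nu^{2k-1}\le\nu^{2n-1}$, and hence $\nu\gtrsim N$.

\begin{theorem}\label{thm:R}
Estimate \eqref{eq:volume} holds for $k=1,\dots,n$.
\end{theorem}

Theorems~\ref{thm:Q} and~\ref{thm:R} complete the proof of Theorem~\ref{thm:main}(b).

\section{Conclusion}\label{sec:conclusion}

For fixed $n\ge2$ and $m\ge2n$, the best worst-case backward error of the unpivoted oblique $QR$ factorization has order $u^{(2n-1)/(3n-2)}$. Asymptotically, between a quarter and a third of the digits are lost. Storing $Q$ is enough to cause this loss, and it already occurs for a well-conditioned $Z$ and a matrix $A$ with $u\kappa(A)\to0$. Adding a shift to PRE-CHOLQR gives the exponent $2/3$ for every input, and this is the largest exponent that holds for all $n$.

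We have not estimated the constants in Theorem~\ref{thm:main}, and those in part (b) may grow quickly with $n$. That part identifies the exponent, but does not promise an improvement over Algorithm~\ref{alg:shift} in double precision. We have not given a working precision algorithm that attains $\theta_n$. The lower bound is not proved for $n\le m<2n$, where the optimal exponent may be larger.

\begin{thebibliography}{99}

\bibitem{Ban} W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.}, 296:625--635, 1993.

\bibitem{BC} N. Brisebarre and S. Chevillard. Efficient polynomial $L^\infty$-approximations. In \emph{18th IEEE Symposium on Computer Arithmetic}, 2007.

\bibitem{FY} O. Friedland and Y. Yomdin. $(s,p)$-valent functions. arXiv:1503.00325, 2015.

\bibitem{FKNYY} T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa. Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices. \emph{SIAM J. Sci. Comput.}, 42:A477--A503, 2020.

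\bibitem{GMR} R. Gribonval, T. Mary, and E. Riccietti. Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations. Preprint, 2023.

\bibitem{Hayman} W. K. Hayman. \emph{Multivalent Functions}. Cambridge University Press, second edition, 1994.

\bibitem{HS} Z.-A. He and M. Shao. On two-stage Householder orthogonalization. arXiv:2602.14449, 2026.

\bibitem{Higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{IY} A. Imakura and Y. Yamamoto. Efficient implementations of the modified Gram-Schmidt orthogonalization with a non-standard inner product. arXiv:1703.10440, 2017.

\bibitem{KM} D. Y. Kleinbock and G. A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. \emph{Ann. of Math.}, 148:339--360, 1998.

\bibitem{LL} B. R. Lowery and J. Langou. Stability analysis of QR factorization in an oblique inner product. arXiv:1401.5171, 2014.

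\bibitem{RTSK} M. Rozlo\v{z}n\'{\i}k, M. T\r{u}ma, A. Smoktunowicz, and J. Kopal. Numerical stability of orthogonalization methods with a non-standard inner product. \emph{BIT}, 52:1035--1058, 2012.

\bibitem{Shao} M. Shao. Householder orthogonalization with a non-standard inner product. arXiv:2104.04180, 2021.

\bibitem{Stewart} G. W. Stewart. Modifying pivot elements in Gaussian elimination. \emph{Math. Comp.}, 28:537--542, 1974.

\bibitem{YNYF} Y. Yamamoto, Y. Nakatsukasa, Y. Yanagisawa, and T. Fukaya. Roundoff error analysis of the CholeskyQR2 algorithm in an oblique inner product. \emph{JSIAM Letters}, 8:5--8, 2016.

\end{thebibliography}

\end{document}
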